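# Worst-Case Nearest Neighbor Distributions and the Triangular Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which input distribution maximizes the moments of the $k$-th nearest neighbor distance. The classical limit formula points to the uniform distribution. For moments of order $\alpha>1$, we show that this answer is wrong for every $k$ and in every dimension $n\ge2$. In the plane, for $1\le\alpha<2$ and every $k$ above an absolute constant, we find the exact asymptotic worst case and prove that the extremal distributions concentrate on a triangular pattern. The sharp bound extends to $\alpha=2$ after a truncation and is applied to noise variance estimation.

## 1 Introduction

The bias of the Delta test, the Gamma test and related estimators is controlled by the moments of $d_{i,k}$, the distance from the $i$-th of $M$ sample points in $\mathbb R^n$ to its $k$-th nearest neighbor. Building on Kulkarni and Posner [8], Liitiäinen, Corona and Lendasse [9] used disjoint balls to bound such moments for arbitrary inputs. They exhibited the worst rate of the Delta test with uniform inputs, and left tighter bounds to further work. Later distribution-free bounds are found in [2, 10], and a related tail bound in [1]. In the plane, the disjoint ball argument leads to the constant $(4k/\pi)^{\alpha/2}$ for the moment of order $\alpha$.

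In this paper, we look for the distribution that attains the best constant. For a fixed, compactly supported density $p$ and $0<\alpha<n$, it is known [5], [11, Theorem 2.3] that
$$M^{\alpha/n}E[d_{1,k}^\alpha]\to V_n^{-\alpha/n}\frac{\Gamma(k+\alpha/n)}{\Gamma(k)}\int p^{1-\alpha/n},\tag{1}$$
where $V_n$ is the volume of the unit ball. For the uniform density on a convex body this holds for all $\alpha>0$ [11, Theorem 2.1]. When $\alpha<n$, the uniform density maximizes the limit. However, a distribution-free bound must also cover distributions with structure at the scale $M^{-1/n}$, and these change the answer. We have not found the resulting extremal problem in the literature.

The closest geometric result is the theorem of Fejes Tóth [6] on discs that do not contain each other's centers (see also [7]), of which we need a stable form. Optimality of the triangular lattice among measures with variable masses has been proved for Wasserstein energies in [3, 4]. The strategy of charging long-range terms to local defects is borrowed from Theil [12].

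Section 2 contains the main theorem, the lower bounds and a deterministic upper bound. The sharp upper bound is proved in Section 3 and applied to noise variance estimation in Section 4. Section 5 compares the constants numerically.

## 2 Worst-case distributions

Let $(X_i)_{i=1}^M$, $M>k$, be i.i.d. with an arbitrary law $\mu$ on a compact set $C\subset\mathbb R^n$. Coinciding points are neighbors at distance zero. We write $\lambda$ for Lebesgue measure, $B(x,r)$ for open balls and $C_\rho$ for the closed $\rho$-neighborhood of $C$. In statements with $M\to\infty$, we assume that $C$ is the closure of its interior and that $\lambda(\partial C)=0$, and we fix a sequence $\rho_M\to0$ with $M\rho_M^n\to\infty$.

Let $T$ have the Gamma distribution with shape $k$ and mean 1, and set
$$\psi(t)=P(T>t)=P(\mathrm{Poisson}(kt)<k).$$
Identify $\mathbb R^2$ with $\mathbb C$ and put $\zeta=e^{\pi\mathrm i/3}$. List the triangular lattice $\mathbb Z+\zeta\mathbb Z$ as $v_1=0,v_2,\dots$ in order of increasing norm. Define
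$$L(m)=\sum_{q\ge1}b_q\psi(qm),\qquad b_q=|v_{q+1}|^\alpha-|v_q|^\alpha,\tag{2}$$
so that $L(m)=\psi(m)+(3^{\alpha/2}-1)\psi(7m)+\cdots$. Finally, let
$$\kappa(k,\alpha)=\sup_{m>0}\,(2km/\sqrt3)^{\alpha/2}L(m).\tag{3}$$

**Theorem 2.1.** *There is an absolute constant $k_0$ such that the following holds for $n=2$, $k\ge k_0$ and $1\le\alpha\le2$.*

*(a) For all $\mu$, $M>k$ and $\rho>0$,*
$$E[\min(d_{1,k},\rho)^\alpha]\le(1-M^{-1/3})^{-2}\,\kappa(k,\alpha)\,\big(\lambda(C_\rho)/M\big)^{\alpha/2}.$$

*(b) If $\alpha<2$, then*
$$\lim_{M\to\infty}M^{\alpha/2}\sup_\mu E[d_{1,k}^\alpha]=\kappa(k,\alpha)\lambda(C)^{\alpha/2}.$$
*For $\alpha=2$ the same holds with $\min(d_{1,k},\rho_M)$ in place of $d_{1,k}$.*

*(c) If $\alpha<2$, the supremum in Equation 3 is attained at a point $m_*$ with the following property. Put $N=M/(km_*)$ and $a^2=2\lambda(C)/(\sqrt3N)$. For any laws $\mu_M$ that attain the limit in (b), there are $\epsilon_M\to0$ and sets $\mathcal P_M$ of $(1+o(1))N$ points such that:*

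- *the points are at mutual distance at least $(1-\epsilon_M)a$;*
- *$\mu_M(B(x,\epsilon_Ma))\ge(1-\epsilon_M)/N$ for each $x\in\mathcal P_M$;*
- *all but $o(N)$ of the points are centers of regular hexagons of side $a$ whose vertices lie within $\epsilon_Ma$ of $\mathcal P_M$.*

No limit in $k$ is taken: the constant is exact for each fixed $k\ge k_0$.

### 2.1 Lower bounds

For a measure $\nu$, write $\omega_x(r)=\nu(B(x,r))$, and abbreviate $\alpha r^{\alpha-1}dr$ to $dr^\alpha$. If $\nu$ is periodic with a period cell $\Omega$ of finite positive mass, set
$$\bar F(\nu)=\frac1{\nu(\Omega)}\int_\Omega\int_0^\infty\psi(\omega_x(r))\,dr^\alpha\,\nu(dx).$$

**Proposition 2.2.** *Let $\nu$ be periodic with mass $\varrho$ per unit volume. Dilate it by $a_M=(k\varrho\lambda(C)/M)^{1/n}$, restrict it to $C$ and normalize. The resulting laws satisfy*
$$\liminf_{M\to\infty}M^{\alpha/n}E[\min(d_{1,k},\rho_M)^\alpha]\ge(k\varrho\lambda(C))^{\alpha/n}\bar F(\nu).$$

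*Proof.* The normalizing mass is $(1+o(1))M/k$. Fix $r_0$. With probability $1-o(1)$, the point $X_1=a_Mx$ falls in a dilated period cell whose $a_Mr_0$-neighborhood lies in $C$. For $r\le r_0$, the number of other points in $B(X_1,a_Mr)$ is then binomial with mean $(1+o(1))k\omega_x(r)$. Hence $P(d_{1,k}\ge a_Mr\mid X_1)=\psi(\omega_x(r))+o(1)$. Integrate and let $r_0\to\infty$. ∎

For atoms of mass $m$ on the triangular lattice, $\varrho=2m/\sqrt3$ and $\bar F=L(m)$. This proves the lower bound in Theorem 2.1(b).

The range of $\alpha$ in the theorem cannot be enlarged. Splitting each atom into two halves at distance $\epsilon$ increases $\bar F$ by at least $(\psi(m/2)-\psi(m))\epsilon^\alpha-O(\epsilon)$, so none of these lattice measures is extremal when $\alpha<1$. When $\alpha>2$, one isolated atom of mass $1/M$ already gives a moment of the larger order $1/M$.

The next result needs no restriction on $k$.

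**Proposition 2.3.** *Let $n\ge2$, $k\ge1$ and $\alpha>1$. There are smooth densities $p_M$ on $C$, uniformly as close to $1/\lambda(C)$ as we wish, for which*
$$\liminf_{M\to\infty} M^{\alpha/n}E[d_{1,k}^\alpha]>\Big(\frac{\lambda(C)}{V_n}\Big)^{\alpha/n}\frac{\Gamma(k+\alpha/n)}{\Gamma(k)}.$$

*Proof.* The right side equals $(k\lambda(C))^{\alpha/n}\bar F(\lambda)$. Let $\nu$ have density $1+\epsilon\cos(\xi x^{(1)})$. Then $\omega_x(r)=V_nr^n+\epsilon\cos(\xi x^{(1)})\chi(r)$, where
$$\chi(r)=\int_{B(0,r)}\cos(\xi y^{(1)})\,dy=(2\pi r/\xi)^{n/2}J_{n/2}(r\xi)$$
and $J_{n/2}$ is the Bessel function. Taylor expansion gives
$$\bar F(\nu)=\bar F(\lambda)+\frac{\epsilon^2}2\int_0^\infty\psi'(V_nr^n)\chi\,dr^\alpha+\frac{\epsilon^2}4\int_0^\infty\psi''(V_nr^n)\chi^2\,dr^\alpha+O(\epsilon^3).$$

The first integral is a Fourier transform of $y\mapsto\int_{|y|}^\infty\psi'(V_nr^n)\,dr^\alpha$. The derivatives of order $j\ge1$ of this function decay rapidly and are $O(|y|^{\alpha-j})$ at the origin. It therefore has $n+1$ integrable weak derivatives, and the integral is $o(\xi^{-n-1})$ as $\xi\to\infty$.

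The function $zJ_{n/2}(z)^2$ is bounded and equals $\frac2\pi\cos^2(z-\mathrm{const})+o(1)$ at infinity. So $\xi^{n+1}$ times the second integral tends to a positive multiple of
$$\int_0^\infty\psi''(t)\,t^{(\alpha-1)/n}dt=\frac{\alpha-1}{n}E[T^{(\alpha-1)/n-1}]>0.$$
Choose $\xi$ large, then $\epsilon$ small, and apply Proposition 2.2. ∎

### 2.2 A deterministic upper bound

Until Section 4 we take $n=2$. The letter $c$ denotes positive absolute constants that may change from line to line. In the following proposition, the inequality $e_i\ge0$ recovers the density bound of [6].

**Proposition 2.4.** *Let finitely many points $x_i$ and radii $r_i>0$ satisfy $|x_i-x_j|\ge\max(r_i,r_j)$ for $i\ne j$. There are disjoint sets $P_i\subset B(x_i,r_i/\sqrt3)$ with*
$$\lambda(P_i)=\tfrac{\sqrt3}2r_i^2(1+e_i),\qquad0\le e_i\le1,$$
*and a symmetric adjacency relation $\sim$ of degree at most 11, with $r_j\le2r_i$ whenever $i\sim j$. If $e_i$ is below an absolute constant, then $i$ has exactly six adjacent indices $j_0,\dots,j_5$, and for some $w_i\in\mathbb C$ with $|w_i|=r_i$,*
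$$|x_{j_l}-x_i-\zeta^lw_i|+|r_{j_l}-r_i|\le ce_ir_i.\tag{4}$$

*Proof.* No point lies in three of the discs $B(x_i,r_i/\sqrt3)$. Otherwise two of the centers would subtend an angle of at most $2\pi/3$ at that point, giving $|x_i-x_j|<\max(r_i,r_j)$.

Whenever discs $i$ and $j$ overlap, cut both along their common chord, and let $P_i$ be what remains of disc $i$. Let $2\theta_{ij}$ be the angle that the chord subtends at $x_i$. The segments removed from one disc are disjoint, so $\sum_j\theta_{ij}\le\pi$ and
$$\lambda(P_i)=\frac{r_i^2}3\Big(\pi-\sum_j\theta_{ij}+\frac12\sum_j\sin2\theta_{ij}\Big).$$
With $y=r_i/|x_i-x_j|\le1$ and $z=r_j/|x_i-x_j|\le1$, the law of cosines gives
$$\cos\theta_{ij}-\frac{\sqrt3}2=\frac{(1-y)(2-y)+1-z^2}{2\sqrt3\,y}\ge\frac{(1-y)+(1-z)}{2\sqrt3}.\tag{5}$$
Thus $\theta_{ij}\le\pi/6$. On $[0,\pi/6]$ we have $\frac12\sin2\theta\ge\frac{3\sqrt3}{2\pi}\theta+c^{-1}\theta(\frac\pi6-\theta)$. Therefore
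$$ce_i\ge\Big(\pi-\sum_j\theta_{ij}\Big)+\sum_j\theta_{ij}\Big(\frac\pi6-\theta_{ij}\Big)\ge0.\tag{6}$$

Declare $i\sim j$ if both $\theta_{ij}$ and $\theta_{ji}$ exceed $\pi/12$. The degree is at most 11, and $r_i\sin\theta_{ij}=r_j\sin\theta_{ji}$ gives $r_j\le2r_i$.

By Equation 6, the angles $\theta_{ij}\le\pi/12$ have sum $O(e_i)$, every other angle is $\pi/6-O(e_i)$, and the total is $\pi-O(e_i)$. For small $e_i$ there are thus exactly six large angles. Their arcs are disjoint, so their midpoints are equally spaced up to an angle $O(e_i)$. Equation 5 now gives Equation 4, and also $\theta_{ji}>\pi/12$ for these six indices. ∎

**Proposition 2.5.** *For any $M$ points in $C$, any $k<M$ and $0<\alpha\le2$,*
$$\frac1M\sum_{i=1}^M\min(d_{i,k},\rho)^\alpha\le\Big(\frac{2k\lambda(C_\rho)}{\sqrt3M}\Big)^{\alpha/2}.$$

*Proof.* Give $X_i$ the radius $r_i=\min(d_{i,k},\rho)$ and ignore zero radii. Select a point of largest radius, delete the points in $B(X_i,r_i)$, and repeat. Each step deletes at most $k$ points, none with a larger radius than the selected one. Proposition 2.4 applies to the selected points and proves the case $\alpha=2$. Jensen's inequality gives the rest. ∎

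Placing $k$ points on each site of a triangular lattice shows that this constant is sharp for deterministic inputs. An i.i.d. sample cannot fill the sites so evenly, and the next section determines the exact loss.

## 3 The sharp upper bound

Let $1\le\alpha\le2$ and $s=2/\alpha$. Let $\nu$ be a measure on $C$ with a bounded density and total mass $|\nu|>0$. Define
$$R_x(t)=\sup\{r\le\rho:\omega_x(r)\le t\}.$$
For $0<r\le\rho$, we have $R_x(t)\ge r$ exactly when $\omega_x(r)\le t$. The quantity to be bounded is
$$F(\nu)=\int\!\!\int_0^\rho\psi(\omega_x(r))\,dr^\alpha\,\nu(dx)=\int E[R_x(T)^\alpha]\,\nu(dx).$$

We divide $\nu$ into clusters and measure their deviation from a lattice by a total defect $\mathcal D$. Wasted area and short distances cause a loss proportional to $\mathcal D$. For large $k$, the longer distances recover only a small fraction of that loss.

We fix a sufficiently small absolute constant $\eta>0$ and put $\tau=1+\eta^2$. The constants $c$ do not depend on $\eta$. Until Subsection 3.5, $k$ is large and $o(1)$ refers to $k\to\infty$ with $\eta$ fixed, uniformly in $\alpha,\nu,C$ and $\rho$.

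The density $-\psi'$ of $T$ is at most $\sqrt k\,t^{-1}e^{-k(t-1-\log t)}$, and $|\psi''|\le k|\psi'|$ for $t\ge1$. Hence, for some $\varepsilon=o(1)$,
$$\psi(t)+|\psi'(t)|+|\psi''(t)|\le\varepsilon^t\qquad(t\ge\tau).\tag{7}$$
In particular, $L-\psi$ and $L'-\psi'$ are $o(1)$ on $[1/2,2]$.

Let $m_*$ maximize $mL(m)^s$ on $[1/2,2]$, and write
$$L_*=L(m_*),\qquad H=m_*L_*^s,\qquad\beta=-\psi'(m_*).$$
Since $T\to1$ in probability, each of $H$, $m_*$, $L_*$ and $\psi(m_*)$ is $1+o(1)$. The maximum is therefore interior, and
$$L'(m_*)=-L_*/(sm_*),\qquad\beta=\alpha/2+o(1).\tag{8}$$

The function $\psi$ is concave up to $1-1/k$ and convex afterwards. As $\psi(1-1/k)\to1/2$, the point $m_*$ lies in the concave part. The tangent at $m_*$ also exceeds $\psi$ at $\tau$, so
$$\psi(t)\le\psi(m_*)-\beta(t-m_*)\qquad(0\le t\le\tau).\tag{9}$$

### 3.1 Clusters and short distances

The function $x\mapsto R_x(\tau)$ is 1-Lipschitz and bounded away from zero. Choose $x_1$ maximizing it on the support of $\nu$, put $r_1=R_{x_1}(\tau)$, and remove the part $A_1^0$ of the support that lies in $B(x_1,r_1)$. Repeat on the remaining compact set.

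This process ends after finitely many steps and yields a partition $(A_i^0)$ of the support. We have $\nu(B(x_i,r_i))\le\tau$, and $R_x(\tau)\le r_i$ on $A_i^0$. Proposition 2.4 applies to the points $x_i$, with $P_i\subset C_\rho$.

Call $i$ *good* if $e_i\le\eta$ and $\nu(A_i^0)\ge1-\eta$, and *bad* otherwise. Call $i$ *regular* if all indices within two adjacency steps of it, including $i$, are good. For good $i$,
$$\nu(B(x_i,r_i)\setminus A_i^0)\le2\eta.\tag{10}$$

We adjust the partition once. For good $j$ and $x\in A_j^0$, let $x_i$ be the center nearest to $x$ among $x_j$ and its six adjacent centers, with ties broken by index. If $i$ is good, assign $x$ to $i$. All other points keep their index. Denote the new sets by $A_i$ and their masses by $m_i$.

Every $y\in\mathbb C$ makes an angle of at most $\pi/6$ with some $\zeta^l$, so
$$\min_l|y-\zeta^l|^2\le1-\sqrt3|y|+|y|^2.\tag{11}$$
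Thus each point of the unit disc is within $1/\sqrt3$ of $0$ or of some $\zeta^l$. By Equation 4, a point assigned to $i$ by the above rule satisfies $|x-x_i|\le0.58r_i$. We draw three consequences.

**(i)** Always $A_i\subset B(x_i,r_i)$ and $m_i\le\tau$. For bad $i$, $A_i=A_i^0$. For regular $i$, all of $A_i$ lies within $0.58r_i$ of $x_i$.

**(ii)** By Equation 10, a good $i$ loses mass at most $12\eta$ and gains at most $2\eta$. On the part gained, $R_x(\tau)\le(1+c\eta)r_i$. So $m_i\ge1-13\eta$, and the mean of $(R_x(\tau)/r_i)^\alpha$ over $A_i$ is at most $1+c\eta^2$.

**(iii)** Suppose that $j$ and its adjacent indices are good. Then the *core*
$$K_j=A_j^0\setminus\bigcup_{l\sim j}B(x_l,r_l)$$
is contained in $A_j$ and has mass at least $1-13\eta$. For $x\in K_j$ and $y=|x-x_j|/r_j\le1$, Equations 4 and 11 give $1-ce_j\le1-\sqrt3y+y^2$. Hence $K_j$ lies within $ce_jr_j$ of $x_j$.

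For regular $i$, we measure the errors in geometry, concentration and mass by
$$\bar e_i=e_i+\sum_{j\sim i}e_j,\qquad S_i=\int_{A_i}\frac{|x-x_i|}{r_i}\,\nu(dx),\qquad u_i=m_i-m_*.$$
Each is at most $c\eta$ in absolute value. Put $D_i=\bar e_i+S_i+u_i^2$. For irregular $i$, put $D_i=1$ and $u_i=0$. With $Z=C_\rho\setminus\bigcup P_i$, the total defect is
$$\mathcal D=\lambda(Z)+\sum_ir_i^2D_i.$$
Degrees and ratios of adjacent radii are bounded, so
$$\sum_{\rm irregular}r_i^2\le c\sum_{\rm bad}r_i^2,\qquad\sum_{\rm regular}r_i^2\bar e_i\le c\sum_ir_i^2e_i.\tag{12}$$

The first estimate shows that spreading out a cluster loses more than it gains. It is where $\alpha\ge1$ is essential.

**Proposition 3.1.** *For regular $i$,*
$$\int_{A_i}E[(R_x(T)/r_i)^\alpha;\,T\le\tau]\,\nu(dx)\le m_i\big(\psi(m_*)-\psi(\tau)-\beta u_i\big)-\eta S_i+c\eta\bar e_i.$$

*Proof.* Normalize so that $x_i=0$ and $w_i=1$. Put $z=\psi(m_*)-\psi(\tau)-\beta u_i$, so that $|z-1|\le c\eta$. Let $A'=A_i\setminus K_i$ and $S'=\int_{A'}|y|\,\nu(dy)$. Then $\nu(A')\le14\eta$. By (iii), for some $\sigma\le c\bar e_i$, the core $K_i$ lies within $\sigma$ of $0$, and the six adjacent cores lie within $\sigma$ of the points $\zeta^l$.

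For $x\in A_i$,
$$E[R_x(T)^\alpha;T\le\tau]=\int_0^{R_x(\tau)}\big(\psi(\omega_x(r))-\psi(\tau)\big)\,dr^\alpha.$$
For $r\le|x|+\sigma$, the integrand is at most $1\le z+c\eta$. For larger $r$ the ball $B(x,r)$ contains $K_i$. Equation 9, applied at $\nu(A_i\cap B(x,r))$, then bounds the integrand by $z+\beta\nu(A'\setminus B(x,r))$. Since $|x-y|^\alpha\le|y|+3|x|$ for $x,y\in A_i$, we obtain
$$E[R_x(T)^\alpha;T\le\tau]\le zR_x(\tau)^\alpha+\beta S'+c\eta(|x|+\sigma).\tag{13}$$

On $K_i$ we have $R_x(\tau)\le1$. For $x\in A'$, the bound $|x|\le0.58$ and Equation 11 show that both $|x|^2$ and $\min_l|x-\zeta^l|^2$ are at most $1-1.1|x|$. Two cores together have mass greater than $\tau$. Hence $R_x(\tau)\le\sqrt{1-1.1|x|}+\sigma$, and
$$R_x(\tau)^\alpha\le1-0.55\alpha|x|+c\sigma.$$

Also $S_i\le S'+\tau\sigma$. Integrating Equation 13 over $A_i$ therefore gives the upper bound
$$zm_i-(0.55\alpha z-\beta m_i-c\eta)S'+c\eta\sigma.$$
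By Equation 8, the bracket is at least $0.04\ge\eta$. Using $S'\ge S_i-\tau\sigma$ completes the proof. ∎

### 3.2 Lattice translations

To reach distant clusters, we imitate the translations of the lattice by permutations. A *frame* is a pair $\phi=(i,w)$ with $w\in\{\zeta^lw_i:0\le l\le5\}$, where we set $w_i=r_i$ for bad $i$. We write $w_\phi=w$, and $x_\phi,r_\phi,u_\phi,D_\phi,A_\phi$ for the objects with index $i$.

**Proposition 3.2.** *There are permutations $\pi_1=\mathrm{id},\pi_2,\dots$ of the frames such that the errors*
$$\Delta_q(\phi)=D_{\pi_q\phi}+\frac{|x_{\pi_q\phi}-x_\phi-v_qw_\phi|+|r_{\pi_q\phi}-r_\phi|}{r_\phi}$$
*satisfy*
$$\sum_\phi r_\phi^2\Delta_q(\phi)\le c^q\mathcal D.\tag{14}$$
*Moreover,*
$$\Big|\sum_{\phi\ \rm regular}r_\phi^2(u_{\pi_q\phi}-u_\phi)\Big|\le c^q\mathcal D.\tag{15}$$

*Proof.* Let $\mathsf r(i,w)=(i,\zeta w)$. By Equation 4, the six frames at a good index point to its six adjacent indices. For each adjacent good pair $i,j$, let $\mathsf f$ exchange the frame at $i$ pointing to $j$ with the frame at $j$ pointing to $i$. Let $\mathsf f$ fix all other frames.

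The permutation $\pi=\mathsf r^{3-l}\mathsf f\,\mathsf r^l$ changes radii by a factor of at most 2, and
$$|x_{\pi\phi}-x_\phi-\zeta^lw_\phi|+|w_{\pi\phi}-w_\phi|\le cD_\phi r_\phi$$
for every frame. This follows from Equation 4 when an exchange takes place, and from $D_\phi=1$ otherwise.

By Equation 11, each nonzero lattice point has a lattice neighbor closer to the origin. So $v_q$ is a sum of at most $q-1$ powers of $\zeta$. Let $\pi_q$ be the composition of the corresponding permutations, and let $\phi=\phi_0,\phi_1,\dots,\pi_q\phi$ be the frames visited. Adding the errors and using $r_\phi\le2^qr_{\phi_j}$, we get
$$r_\phi^2\Delta_q(\phi)\le cq4^q\sum_jr_{\phi_j}^2D_{\phi_j}.$$
Each map $\phi\mapsto\phi_j$ is a permutation, so Equation 14 follows.

Taken over all frames, the sum in Equation 15 equals $\sum_\phi(r_\phi^2-r_{\pi_q\phi}^2)u_{\pi_q\phi}$. Its absolute value is at most $2^{q+1}\sum_\phi r_\phi^2\Delta_q(\phi)$. Dropping the irregular frames changes it by at most $c\mathcal D$. ∎

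Define
$$\Theta_q(\phi)=\min\Big(1,\,2\sum_{l\le q}\Delta_l(\phi)\Big),\qquad\Xi(\phi)=\sum_{q\ge1}q^4\varepsilon^{q/4}\Theta_q(\phi),$$
$$Q(\phi)=\sum_{q\ge7}b_q\psi'(qm_*)\sum_{l\le q}(u_{\pi_l\phi}-u_\phi).$$
If $\Theta_q(\phi)<1$, every $\Delta_l(\phi)$ with $l\le q$ is below $1/2$. The clusters $A_{\pi_l\phi}$, $l\le q$, are then distinct, regular and contained in $B(x_\phi,(q+1)r_\phi)$.

We have $b_q\le q^2$, and $u_{\pi_l\phi}^2\le\Theta_q(\phi)$ for $l\le q$. Equations 7, 14 and 15 and the Cauchy–Schwarz inequality thus give
$$Q(\phi)^2\le\Xi(\phi)=o(1),\qquad\sum_\phi r_\phi^2\,\Xi(\phi)+\Big|\sum_{\phi\ \rm regular}r_\phi^2Q(\phi)\Big|\le o(1)\mathcal D.\tag{16}$$

### 3.3 Intermediate and long distances

For $x\in A_i$, let $\tilde R_x(t)=\min(R_x(t)/r_i,\,25t)$. We first compare this truncated radius with that of a lattice.

**Proposition 3.3.** *For any frame $\phi$ at a regular index $i$,*
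$$\frac1{m_i}\int_{A_i}E[\tilde R_x(T)^\alpha;T>\tau]\,\nu(dx)\le\psi(\tau)+\sum_{q\ge7}b_q\big(\psi(qm_*)+q\psi'(qm_*)u_i\big)+Q(\phi)+c\,\Xi(\phi).$$

*Proof.* Normalize so that $x_\phi=0$ and $w_\phi=1$. Let $t_q=\sum_{l\le q}(m_*+u_{\pi_l\phi})\ge q/2$, and set $\ell(t)=|v_q|$ for $t_{q-1}\le t<t_q$. Then
$$E[\ell(T)^\alpha;T>\tau]=\psi(\tau)+\sum_{q\ge7}b_q\psi(t_q).$$
Expand $\psi(t_q)$ to first order at $qm_*$. The remainder is at most $\varepsilon^{q/2}q^2\Theta_q(\phi)$, so the asserted bound holds for $\ell$ in place of $\tilde R_x$.

The density of $T$ is at most $\varepsilon^{q/2}$ on $[q-1,q]\cap[\tau,\infty)$ for $q\ge2$. It therefore remains to prove that
$$\int_{A_i}\int_0^q(\tilde R_x(t)^\alpha-\ell(t)^\alpha)_+\,dt\,\nu(dx)\le cq^3\Theta_{2q}(\phi).\tag{17}$$

If $\Theta_{2q}(\phi)=1$, this follows from $\tilde R_x(t)\le25q$. Otherwise the first $2q$ clusters $A_{\pi_l\phi}$ are distinct and regular. Put
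$$\omega^0(r)=\sum_{l\le2q}\nu(A_{\pi_l\phi})\,1\{|v_l|<r\}.$$
If $t<q$ and $\ell(t)<r<R_x(t)$, then $\omega_x(r)\le t<\omega^0(r)$. By Fubini's theorem,
$$\begin{aligned}\int_0^q(R_x(t)-\ell(t))_+dt&\le\int_0^\infty(\omega^0(r)-\omega_x(r))_+dr\\&\le\sum_{l\le2q}\int_{A_{\pi_l\phi}}(|y-x|-|v_l|)_+\,\nu(dy)\le c\sum_{l\le2q}(\Delta_l(\phi)+|x|).\end{aligned}$$
The last step uses $|y-x|-|v_l|\le|y-x_{\pi_l\phi}|+|x_{\pi_l\phi}-v_l|+|x|$.

Since $S_i\le\Delta_1(\phi)$, the integral of this bound over $A_i$ is at most $cq\Theta_{2q}(\phi)$. Finally, $(\tilde R_x^\alpha-\ell^\alpha)_+\le50q(R_x-\ell)_+$ on $[0,q]$, which gives Equation 17. ∎

The part removed by the truncation is controlled by
$$G_i=r_i^{-2}\int_{A_i}E[R_x(T)^2;\,T>\tau,\ R_x(T)>25Tr_i]\,\nu(dx).$$

**Proposition 3.4.** $\sum_ir_i^2G_i\le o(1)\mathcal D$.

*Proof.* Fix $t>\tau$ and put $q=\lfloor2t\rfloor+1\le3t$. Let $I$ be the set of indices that have a frame with $\Theta_q<1$. For $j\in I$, the ball $B(x_j,(q+1)r_j)$ has mass at least $q/2>t$. By Equation 14, the set $Z'=C_\rho\setminus\bigcup_{j\in I}P_j$ has area at most $c^q\mathcal D$.

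Put $b(x)=R_x(t)/(25t)$ and $U=\bigcup_i\{x\in A_i:b(x)>r_i\}$. We claim that $B(x,b(x))\subset Z'$ for $x\in U$.

Let $x\in U\cap A_i$ and $b=b(x)$. The ball $B(x,b)$ lies in $C_\rho$. Suppose that it meets $P_j$ with $j\in I$, so that $|x-x_j|<b+0.6r_j$. Either $j=i$, or
$$r_j\le|x_i-x_j|<2b+0.6r_j.$$
In both cases $r_j<5b$ and $|x-x_j|<4b$. Thus $B(x_j,(q+1)r_j)\subset B(x,24tb)$. This contradicts $\omega_x(R_x(t))\le t$ and proves the claim.

For any $y$, the set $\{x\in U:|x-y|<b(x)\}$ has mass at most $t$. Indeed, if $x$ is a point of this set at which $b$ is at least half its supremum over the set, then the whole set lies in $B(x,3b(x))\subset B(x,R_x(t))$. Fubini's theorem gives $\pi\int_Ub^2\,d\nu\le t\lambda(Z')$. Hence
$$\int_UR_x(t)^2\,\nu(dx)\le c^t\mathcal D.$$
Integrate over $t>\tau$ against the density of $T$ and use Equation 7. ∎

### 3.4 Summing the bounds

Let $h_i$ be the $\nu$-mean of $E[(R_x(T)/r_i)^\alpha]$ over $A_i$, with $h_i=0$ if $m_i=0$. Hölder's inequality gives
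$$F(\nu)=\sum_im_ir_i^\alpha h_i\le|\nu|^{1-\alpha/2}\Big(\sum_ir_i^2m_ih_i^s\Big)^{\alpha/2}.\tag{18}$$

**Proposition 3.5.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$,*
$$\frac1H\sum_ir_i^2m_ih_i^s\le\frac2{\sqrt3}\lambda(C_\rho)-\frac\eta c\,\mathcal D.$$

*Proof.* Define $\tilde h_i$ like $h_i$, but with $\tilde R_x(T)$ in place of $R_x(T)/r_i$ when $T>\tau$. By Equation 7, $\tilde h_i$ exceeds the mean of $(R_x(\tau)/r_i)^\alpha$ by at most $o(1)$. In particular $\tilde h_i\le2$. For $m_i>0$, both $h_i-\tilde h_i$ and, by Jensen's inequality, $(h_i-\tilde h_i)^s$ are at most $G_i/m_i$. Hence
$$m_ih_i^s\le m_i\tilde h_i^s+cG_i.\tag{19}$$

If $i$ is bad, then $e_i>\eta$ or $m_i<1-\eta$. In both cases
$$m_i\tilde h_i^s/H\le m_i+o(1)\le1+e_i/2-\eta/4.$$
If $i$ is good but irregular, (ii) gives $m_i\tilde h_i^s/H\le1+c\eta^2$.

If $i$ is regular, we add Propositions 3.1 and 3.3. For each frame $\phi$ at $i$,
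$$\tilde h_i\le L_*+L'(m_*)u_i+z,\qquad z=Q(\phi)-\eta S_i/2+c\eta\bar e_i+c\,\Xi(\phi).\tag{20}$$
Put $y=u_i/m_*$. Equation 8 and the inequality $(1+y)e^{-y}\le e^{-y^2/4}$, valid for $|y|\le1$, give
$$m_i\tilde h_i^s/H\le(1+y)e^{-y+sz/L_*}\le\exp(-u_i^2/4+sz/L_*).$$
Now use $e^w\le1+w+w^2$ for $|w|\le1$. As $|u_i|,S_i,\bar e_i\le c\eta$ and $Q^2\le\Xi=o(1)$,
$$m_i\tilde h_i^s/H\le1-\frac\eta4(S_i+u_i^2)+c\eta\bar e_i+c\,\Xi(\phi)+\frac s{L_*}Q(\phi).$$
We average this bound over the six frames at $i$.

Sum the three cases with weights $r_i^2$. By Equations 12, 16 and 19 and Proposition 3.4,
$$\begin{aligned}\frac1H\sum_ir_i^2m_ih_i^s\le{}&\sum_ir_i^2+\Big(\frac12+c\eta\Big)\sum_ir_i^2e_i-\Big(\frac\eta4-c\eta^2\Big)\sum_{\rm bad}r_i^2\\&-\frac\eta4\sum_{\rm regular}r_i^2(S_i+u_i^2)+o(1)\mathcal D.\end{aligned}$$
Proposition 2.4 gives $\sum_ir_i^2(1+e_i)=\frac2{\sqrt3}(\lambda(C_\rho)-\lambda(Z))$. Since $\eta$ is small, Equation 12 now bounds the right side by $\frac2{\sqrt3}\lambda(C_\rho)-(\eta/c-o(1))\mathcal D$. It remains to take $k$ large. ∎

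### 3.5 Proof of Theorem 2.1

From now on $k\ge k_0$ is fixed, and $o(1)$ refers to $M\to\infty$.

*Part (a).* Adding independent uniform perturbations from $B(0,\epsilon)$ to the inputs changes $d_{1,k}$ by at most $2\epsilon$, and $\lambda(C_{\rho+\epsilon})\downarrow\lambda(C_\rho)$ as $\epsilon\downarrow0$. We may therefore assume that $\mu$ has a bounded density.

Let $\theta=M-M^{2/3}$ and $\nu=\theta\mu/k$. Extend the sample to an infinite sequence, and let $M'$ be an independent Poisson variable with mean $\theta$. Let $d'$ be the distance from $X_1$ to its $k$-th nearest neighbor among $X_2,\dots,X_{M'+1}$, with $d'=\infty$ if $M'<k$. Then $E[\min(d',\rho)^\alpha]=F(\nu)/|\nu|$.

On the event $M'<M$ we have $d'\ge d_{1,k}$. By Chebyshev's inequality, this event has probability at least $1-M^{-1/3}$. Equation 18 and Proposition 3.5 give
$$(1-M^{-1/3})E[\min(d_{1,k},\rho)^\alpha]\le\frac{F(\nu)}{|\nu|}\le\Big(\frac{2km_*}{\sqrt3}\Big)^{\alpha/2}L_*\Big(\frac{\lambda(C_\rho)}\theta\Big)^{\alpha/2}.\tag{21}$$
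This proves (a). Comparison with Proposition 2.2 shows that $m_*$ attains the supremum in Equation 3.

*Part (b).* For the truncated distance, combine (a) with Proposition 2.2. To remove the truncation, partition $C$ into $O(r^{-2})$ sets of diameter at most $r\le\operatorname{diam}C$. Each set contains at most $k$ sample points with $d_{i,k}>r$. So $P(d_{1,k}>r)=O(r^{-2}/M)$, uniformly in $\mu$. For $\alpha<2$ this yields
$$E[(d_{1,k}^\alpha-\rho_M^\alpha)_+]=O(\rho_M^{\alpha-2}/M)=o(M^{-\alpha/2}).$$

*Part (c).* Smooth $\mu_M$ as in (a) with $\epsilon=1/M=o(a)$, and take $\rho=\rho_M$. Equation 21 is then an asymptotic equality. Hence $F(\nu)=(1+o(1))Nm_*L_*a^\alpha$, and Proposition 3.5 forces $\mathcal D\to0$.

Let $I$ consist of the indices with
$$D_i+G_i+\sum_{\phi\text{ at }i}\Xi(\phi)\le\sqrt{\mathcal D}.$$
By Equation 16 and Proposition 3.4, the other indices satisfy $\sum r_i^2(1+G_i)\to0$. By Equation 19 and Hölder's inequality, they contribute $o(Na^\alpha)$ to $F(\nu)$. Uniformly on $I$, we have $m_i\to m_*$ and, by Equations 19 and 20, $h_i\le L_*+o(1)$.

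With $y_i=r_i/a$, the value of $F(\nu)$, the total area and the total mass give, respectively,
$$\sum_Iy_i^\alpha\ge(1-o(1))N,\qquad\sum_{\text{all }i}y_i^2\le(1+o(1))N,\qquad\#I\le(1+o(1))N.$$
The function $\frac\alpha2y^2+1-\frac\alpha2-y^\alpha$ is nonnegative, and it is bounded away from zero outside any neighborhood of $y=1$. Summing it over $I$ shows that $\#I=(1+o(1))N$. It also shows that $y_i\to1$ uniformly, after we discard $o(N)$ indices.

Let $\mathcal P_M$ be the set of remaining centers. They are separated because $|x_i-x_j|\ge r_i$. The mass statement follows from $m_i\to m_*$ and $S_i\to0$. The centers outside $\mathcal P_M$ have $\sum y_i^2=o(N)$, so they are adjacent to only $o(N)$ points of $\mathcal P_M$. At all the other points, Equation 4 gives the hexagons. ∎

## 4 Noise variance estimation

Let $Y_i=f(X_i)+\epsilon_i$, where the noise is i.i.d., centered, of finite variance and independent of the inputs. Let $N[i,k]$ be the index of the $k$-th nearest neighbor of $X_i$, with ties broken at random, and put
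$$\gamma_k=\frac1{2M}\sum_{i=1}^M(Y_i-Y_{N[i,k]})^2.$$
The Delta test is $\gamma_1$, and the Gamma test combines several $\gamma_k$ by regression [9]. The bias of $\gamma_k$ as an estimator of the noise variance is
$$\tfrac12E[(f(X_1)-f(X_{N[1,k]}))^2].$$
For $f(x)=w^Tx$, its average over unit vectors $w$ is $\mathcal B_k=E[d_{1,k}^2]/(2n)$.

By Proposition 2.3 and Equation 1, uniform inputs on a cube do not maximize $\mathcal B_k$ for large $M$, for any $k\ge1$ and $n\ge2$. So the uniform example of [9] gives the worst rate for the Delta test, but not the worst constant. In the plane we can say more.

**Proposition 4.1.** *Let $n=2$ and $k\ge k_0$. Suppose that the input laws $\mu_M$ on $C$ converge weakly to a law with support $C$. Then*
$$\limsup_{M\to\infty}M\mathcal B_k\le\tfrac14\kappa(k,2)\lambda(C),$$
*with equality for suitable laws on triangular lattices. For every 1-Lipschitz $f$, the bias of $\gamma_k$ is at most $(\frac12+o(1))\kappa(k,2)\lambda(C)/M$.*

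*Proof.* For fixed $\rho$, compactness and weak convergence give $\liminf_M\inf_{x\in C}\mu_M(B(x,\rho))>0$. So $P(d_{1,k}>\rho)$ is exponentially small in $M$. Apply Theorem 2.1(a) and let $\rho\to0$. The lattice laws of Proposition 2.2 with $m=m_*$ converge weakly to the uniform law and give equality. ∎

## 5 Numerical values

The table compares three constants for a planar region of unit area: the uniform limit in Equation 1, the lattice value in Equation 3, and the bound of Proposition 2.5. Here $km$ is the expected number of sample points per lattice site. The lattice entries are evaluations of the series in Equation 2. By Proposition 2.2 they are lower bounds for the worst case, whether or not $k\ge k_0$.

| $k$ | $\alpha$ | Uniform inputs | Lattice inputs | $km$ | Deterministic bound |
|---|---|---|---|---|---|
| 1 | 2 | 0.318 | 0.427 | 1 | 1.155 |
| 2 | 1 | 0.750 | 0.796 | 1 | 1.520 |
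| 10 | 1 | 1.762 | 2.411 | 6 | 3.398 |
| 10 | 2 | 3.183 | 6.713 | 7 | 11.547 |

Since $H\to1$, the ratio of the worst case to the uniform case tends to $(2\pi/\sqrt3)^{\alpha/2}$ as $k\to\infty$. For the second moment this is about $3.63$.

## 6 Conclusion

We have shown that uniform inputs are not the worst case for nearest neighbor moments of order greater than one. In the plane, for all $k\ge k_0$ and the largest possible range of exponents, the best distribution-free constant is an explicit lattice sum. For $\alpha<2$, the extremal distributions concentrate on a locally triangular pattern.

We have not computed $k_0$, and the value that the proof would give is large. The exact constant remains open for small $k$, including the Delta test, and in dimensions $n\ge3$.

## References

[1] D. Berend and A. Kontorovich. The missing mass problem. *Statist. Probab. Lett.*, 82, 2012.

[2] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method.* Springer, 2015.

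[3] D. P. Bourne and R. Cristoferi. Asymptotic optimality of the triangular lattice for a class of optimal location problems. *Comm. Math. Phys.*, 387, 2021.

[4] D. P. Bourne, M. A. Peletier, and F. Theil. Optimality of the triangular lattice for a particle system with Wasserstein interaction. *Comm. Math. Phys.*, 329, 2014.

[5] D. Evans, A. J. Jones, and W. M. Schmidt. Asymptotic moments of near-neighbour distance distributions. *Proc. R. Soc. A*, 458:2839–2849, 2002.

[6] L. Fejes Tóth. Minkowskian distribution of discs. *Proc. Amer. Math. Soc.*, 16:999–1004, 1965.

[7] M. Kadlicskó and Z. Lángi. On generalized Minkowski arrangements. arXiv:2102.03541, 2021.

[8] S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE T. Inform. Theory*, 41(4), 1995.

[9] E. Liitiäinen, F. Corona, and A. Lendasse. Nearest neighbor distributions and noise variance estimation. In *Proceedings of ESANN*, Bruges, 2007.

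[10] E. Liitiäinen, A. Lendasse, and F. Corona. Bounds on the mean power-weighted nearest neighbour distance. *Proc. R. Soc. A*, 464:2293–2301, 2008.

[11] M. D. Penrose and J. E. Yukich. Laws of large numbers and nearest neighbor distances. arXiv:0911.0331, 2009.

[12] F. Theil. A proof of crystallization in two dimensions. *Comm. Math. Phys.*, 262:209–236, 2006.
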